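\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\xm}{x_\mathrm{max}}
\newcommand{\QW}{Q^{(\mathrm{W})}}

\begin{document}

\begin{flushleft}
{\Large\textbf{A short geometric proof of the classification of autocratic strategies in the Cournot oligopoly game}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In a Cournot market, several firms choose quantities and sell them at a common price.
When the game is repeated, one firm may be able to impose a linear relation between its own payoff and the average payoff of its opponents by using an autocratic strategy.
Ueda, Yagi and Ichinose classified the relations imposed by autocratic strategies that use two actions.
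Their model has linear demand truncated at zero, a common positive unit cost, no discounting, and a common capacity large enough for one firm to drive the price to zero.
Here we give a short proof of the whole classification in the same model.
We show that a relation can be imposed exactly when its line meets both the top side and the bottom side of one fixed square in the payoff plane.
All of the nonexistence results then follow from two replies of the opponents, neither of which depends on the relation.
We also show that more actions or longer memory give no further relations between these two payoffs.

\section*{Author summary}
A firm with enough capacity can guarantee that its long-run profit equals the average profit of its Cournot competitors, whatever they do.
Which other linear relations between these two profits it can guarantee has been determined by calculations in many separate parameter regions.
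We replace these calculations by one picture.
The competitors have replies that put the two profits on the top or the bottom of a square, so an enforceable line must meet both.
Conversely, when a line meets both, the firm has one quantity that keeps the profits to the left of the line and another that keeps them to the right.
Switching between the two enforces the relation.

\section{Introduction}
\label{sec:introduction}
The Cournot game is a standard model of a market with few sellers \cite{FudTir1991}.
Since all firms sell at the same price, the output of each firm affects the profits of all the others.
It is therefore natural to ask how much control over long-run profits a single firm has when the game is repeated.

For the repeated prisoner's dilemma game, Press and Dyson found that one player can impose a linear relation on the two payoffs by a zero-determinant strategy \cite{PreDys2012}.
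McAvoy and Hauert extended these strategies to general action spaces under the name of autocratic strategies, and showed how to build them from two actions \cite{McAHau2016}.
For finite action sets, existence criteria were given by Ueda for zero-determinant strategies \cite{Ued2022b}, and by Dimou and McAvoy for strategies with arbitrary memory \cite{DimMcA2025}.
Such criteria reduce the question to inequalities in the one-shot game, which must still be solved for each model.

In the Cournot duopoly game with a price that may become negative, Tit-for-Tat is a zero-determinant strategy \cite{Ued2022}.
Ueda, Yagi and Ichinose treated $N$ firms with a non-negative price and a large capacity \cite{UYI2025}.
Their central result, Theorem~3, classifies the positively correlated two-point autocratic strategies, including a fair one that earns the average payoff of the opponents.
Their Theorems~1, 2 and~4 treat the other slopes.
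The four proofs examine fifteen parameter regions, eleven of them for nonexistence, and the proof of Theorem~3 rests on two piecewise quadratic expansions.
We know of no other proof of this classification.

In this paper, we derive all four theorems from one geometric criterion (Theorem~\ref{thm:main}).
The new step is to describe the opponents' power without reference to the relation being enforced: whatever the firm produces, they have a reply on each of two fixed segments of the payoff plane.
This observation replaces the eleven nonexistence arguments, and it applies to autocratic strategies with any number of actions.
Existence needs only two cases, according to the sign of the slope, and no quadratic expansion.
A separate short argument extends nonexistence to all strategies (Theorem~\ref{thm:all}).

Several ingredients come from earlier work.
The two actions in our construction, and the factorization of a payoff difference into a margin and a quantity, are those of Ref.~\cite{UYI2025}.
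The switching rule is that of Ref.~\cite{McAHau2016}.
The use of extreme values of the function $\psi$ below follows Refs.~\cite{Ued2022b,UYI2025}.
Our sign argument is a weighted form of the known proof that the Walrasian output is unbeatable \cite{Sch1989,Veg1997,AEZ2025}.
Asking for a reply in a given set against every action is reminiscent of Blackwell's condition for approachability \cite{Bla1956}.
The proofs below do not rely on any result of these papers.

Sections~\ref{sec:model} and~\ref{sec:preliminaries} give the definitions.
We state the results in Section~\ref{sec:results}, discuss them in Section~\ref{sec:discussion}, and prove them in Section~\ref{sec:methods}.

\section{Model}
\label{sec:model}
We use the model of Ref.~\cite{UYI2025}, with parameters $N\geq 2$, $a>c>0$, $b>0$ and $a/b\leq\xm<\infty$.
Each player $k\in\{1,\dots,N\}$ chooses an output $x_k\in A_k:=[0,\xm]$.
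For an action profile $\bm{x}$ with total output $Q:=\sum_k x_k$, the payoff of player $k$ is
\begin{align}
 s_k(\bm{x}) = m(Q)\,x_k, \qquad m(Q):=\max\{a-bQ,0\}-c .
\end{align}
Thus $m$ is the profit margin per unit.
Let $\QW:=(a-c)/b\in(0,\xm)$ be the total output in the Walras equilibrium.
The margin is bounded, and
\begin{align}
 & m(Q)\geq -c, \text{ with equality for } Q\geq \xm, \label{eq:floor}\\
 & \operatorname{sgn} m(Q)=\operatorname{sgn}\bigl(\QW-Q\bigr). \label{eq:sign}
\end{align}
In particular, every payoff is at least $-L$, where $L:=c\xm$.

We fix a player $j$.
We write $n:=N-1$ for the number of opponents, and $x_{-j}\in A_{-j}:=\prod_{k\neq j}A_k$ for their actions.
The \emph{payoff point} of a profile is $(u,v)$, where
\begin{align}
 u:=s_j=m(Q)\,x_j, \qquad v:=\frac{1}{n}\sum_{k\neq j}s_k=m(Q)\,\frac{Q-x_j}{n}.
 \label{eq:uv}
\end{align}
A linear relation between these payoffs is given by
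\begin{align}
 B:=\alpha u+\beta v+\gamma, \qquad (\alpha,\beta)\neq(0,0).
 \label{eq:B}
\end{align}
We regard $B$ both as an affine function on the $(u,v)$-plane and, through Eq.~(\ref{eq:uv}), as a bounded function of $\bm{x}$.

The game is repeated infinitely without discounting, and $\bm{x}^{(t)}$ denotes the profile in round $t$.
A strategy of player $j$ \emph{enforces} $B=0$ if
\begin{align}
 \lim_{T\rightarrow\infty}\frac{1}{T}\sum_{t=1}^{T}\mathbb{E}\bigl[B(\bm{x}^{(t)})\bigr]=0
 \label{eq:enforce}
\end{align}
against all strategies of the opponents.
When the long-run average payoffs exist, this says that they lie on the line $B=0$.

\section{Preliminaries}
\label{sec:preliminaries}
A memory-one strategy of player $j$ consists of an initial action and a probability measure $T_j(\cdot|\bm{x})$ for the next action after each profile $\bm{x}$.
All sets and functions are taken to be measurable.

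\begin{definition}[\cite{McAHau2016,UYI2025}]
A memory-one strategy that uses only actions in a non-empty set $A_j'\subseteq A_j$ is an \emph{autocratic strategy controlling $B$} if some bounded function $\psi:A_j'\rightarrow\mathbb{R}$ satisfies
\begin{align}
 \int_{A_j'}\psi(z)\,dT_j(z|\bm{x})-\psi(x_j)=B(\bm{x})
 \qquad (\forall x_j\in A_j',\ \forall x_{-j}\in A_{-j}).
 \label{eq:AS}
\end{align}
It is a \emph{two-point} autocratic strategy if $A_j'$ has two elements.
\end{definition}

In words, $B$ is the expected change of $\psi$ in one round.
The sum in Eq.~(\ref{eq:enforce}) then telescopes to $\mathbb{E}[\psi(x_j^{(T+1)})-\psi(x_j^{(1)})]$, which is bounded.
Hence such a strategy enforces $B=0$, as is well known \cite{McAHau2016,Ued2026}.
Since $\psi$ can be rescaled, we are free to multiply $B$ by any non-zero constant.

\section{Theoretical results}
\label{sec:results}
Throughout, the game is that of Section~\ref{sec:model}, and $B$ has the form (\ref{eq:B}).

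\subsection{A geometric criterion}
Consider the square $[-L,0]^2$ in the $(u,v)$-plane (Fig~\ref{fig:square}).
Its \emph{top side} is $[-L,0]\times\{0\}$, and its \emph{bottom side} is $[-L,0]\times\{-L\}$.

\begin{theorem}
\label{thm:main}
The following are equivalent.
\begin{itemize}
 \item[(a)] Player $j$ has a two-point autocratic strategy controlling $B$.
 \item[(b)] Player $j$ has an autocratic strategy controlling $B$.
 \item[(c)] The line $B=0$ meets both the top side and the bottom side.
\end{itemize}
\end{theorem}
The proof is given in Section~\ref{subsec:proof_main}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
 \draw[->] (-3.7,0)--(1.1,0) node[right]{$u$};
 \draw[->] (0,-3.6)--(0,1.0) node[above]{$v$};
 \draw (-3,0)--(-3,-3);
 \draw[line width=2pt] (-3,0)--(0,0);
 \draw[line width=2pt] (-3,-3)--(0,-3);
 \draw[dashed,thick] (-2.55,-3.6)--(-0.45,0.6);
 \fill (-0.75,0) circle (3pt);
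 \fill (-2.25,-3) circle (3pt);
 \node[above] at (-3,0) {$-L$};
 \node[right] at (0,-3) {$-L$};
 \node[above right] at (0,0) {$0$};
 \node at (-2.15,-0.8) {$B<0$};
 \node at (-0.85,-2.2) {$B>0$};
\end{tikzpicture}
\caption{A line (dashed) that meets the top and bottom sides (thick) of the square.}
\label{fig:square}
\end{figure}

For example, the diagonal $u=v$ passes through two opposite corners, so a fair autocratic strategy exists.
A horizontal line cannot meet both sides, so no equalizer strategy exists.

\subsection{The four classes of autocratic strategies}
Writing condition (c) in coordinates gives the classification.

\begin{corollary}
\label{cor:classes}
Let $r,\kappa\in\mathbb{R}$.
Each statement below holds both for two-point autocratic strategies and for general autocratic strategies.
\begin{enumerate}
 \item An equalizer strategy, with $B=\sum_{k\neq j}s_k-r$, never exists.
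 \item A strategy pinning its own payoff, with $B=u-r$, exists if and only if $-L\leq r\leq 0$.
 \item A positively correlated strategy, with $B=(u-\kappa)-\chi(v-\kappa)$ and $\chi>0$, exists if and only if either $\chi=1$, or $\chi<1$ and $-L\leq\kappa\leq 0$.
 \item A negatively correlated strategy, with the same $B$ and $\chi<0$, exists if and only if $|\chi|\leq 1$ and $-L/(1+|\chi|)\leq\kappa\leq-|\chi|L/(1+|\chi|)$.
\end{enumerate}
\end{corollary}
We derive this in Section~\ref{subsec:proof_classes}.
For two-point strategies, items 1--4 are Theorems 1--4 of Ref.~\cite{UYI2025}, with both existence and nonexistence.
The bound $\kappa\geq-L$ in item 3 is a standing assumption there.

\subsection{Arbitrary strategies}
In other games, a strategy may enforce a relation without satisfying Eq.~(\ref{eq:AS}) \cite{DimMcA2025}.
The next result, which is not needed for the classification above, shows that such strategies add no relations of the form (\ref{eq:B}) here.

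\begin{theorem}
\label{thm:all}
If the line $B=0$ misses the top side or the bottom side, then no strategy of player $j$, of any memory, enforces $B=0$.
\end{theorem}
The proof is given in Section~\ref{subsec:proof_all}.
It shows that the opponents can defeat the relation by repeating one fixed action.

\section{Discussion}
\label{sec:discussion}
We have reduced the classification of Ref.~\cite{UYI2025} to the question of whether a line meets two segments.
Both segments have an economic meaning.
The opponents reach the bottom side by flooding the market, and the top side by filling any gap between the output of player $j$ and the competitive output.
The picture also explains why extortion, which requires $\chi>1$, is impossible.
Between the heights $v=-L$ and $v=0$, the line $u=\chi v+r$ moves horizontally by $|\chi|L$, whereas the square has width $L$.

Ueda, Yagi and Ichinose noted that the absence of equalizer and extortionate strategies might be due to their restriction to two actions, and expected that it is not \cite{UYI2025}.
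Theorems~\ref{thm:main} and~\ref{thm:all} confirm this for their model.
The linearity of demand is not responsible either, because the proofs use only the boundedness of $m$ and the properties (\ref{eq:floor}) and (\ref{eq:sign}) with $0<\QW<\xm$.
We have not treated smaller capacities, discounting, or relations that give different weights to different opponents.

\section{Methods}
\label{sec:methods}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof_main}
The implication (a)$\Rightarrow$(b) is trivial.

\paragraph{(b)$\Rightarrow$(c).}
Against any $x_j$, the opponents have a reply on each of the two sides.
\begin{itemize}
 \item If each of them produces $\xm$, then $(u,v)=(-cx_j,-L)$ lies on the bottom side.
 \item If together they produce $\max\{\QW-x_j,0\}$, then either the margin is zero, or it is negative and they produce nothing. In both cases $v=0$ and $-L\leq u\leq 0$, so $(u,v)$ lies on the top side.
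\end{itemize}
Suppose that the line misses one of these sides.
After changing the sign of $B$ if necessary, we have $B\geq\varepsilon$ on that side for some $\varepsilon>0$.
Inserting the corresponding reply into Eq.~(\ref{eq:AS}) gives
\begin{align}
 \psi(x_j)+\varepsilon\leq\sup\psi \qquad (\forall x_j\in A_j'),
\end{align}
which is impossible for a bounded function $\psi$.

\paragraph{(c)$\Rightarrow$(a).}
The line is not horizontal, so we may rescale $B$ to $B=u-\chi v-r$.
This function increases with $u$ and has a zero on each of the top and bottom sides.
Hence $B\leq 0$ at the two left corners of the square, and $B\geq 0$ at the two right corners.
In particular, the corner $(0,0)$ gives $-r\geq 0$.

The action $\underline{x}_j:=\xm$ makes the margin $-c$.
It therefore puts $(u,v)$ on the segment between the two left corners, and guarantees $B\leq 0$.

Next we find an action $\overline{x}_j\in[0,\xm)$ that guarantees $B\geq 0$.
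If $\chi\leq 0$, take $\overline{x}_j:=0$.
Then $u=0$ and $v\geq-L$, so $B$ is at least its value at the right corner $(0,-L)$.
If $\chi>0$, take $\overline{x}_j:=\chi\QW/(n+\chi)$.
By Eq.~(\ref{eq:uv}),
\begin{align}
 n(u-\chi v)=m(Q)\bigl[(n+\chi)x_j-\chi Q\bigr].
 \label{eq:factor}
\end{align}
At $x_j=\overline{x}_j$, the right-hand side is $\chi\,m(Q)(\QW-Q)$, which is non-negative by Eq.~(\ref{eq:sign}).
Thus $B\geq-r\geq 0$.

Finally, fix $W>\sup_{\bm{x}}|B(\bm{x})|$.
Let player $j$ start with either of the two actions and, after the profile $\bm{x}$, switch to the other one with probability $|B(\bm{x})|/W$.
Set $\psi(\overline{x}_j):=0$ and $\psi(\underline{x}_j):=W$.
The expected change of $\psi$ is $|B|=B$ from $\overline{x}_j$, and $-|B|=B$ from $\underline{x}_j$.
This is Eq.~(\ref{eq:AS}). \qed

\subsection{Proof of Corollary \ref{cor:classes}}
\label{subsec:proof_classes}
In item 1 the line is horizontal, so (c) fails.
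The line $u=\chi v+r$ passes through $(r,0)$ and $(r-\chi L,-L)$.
For this line, (c) says that $r$ and $r-\chi L$ both lie in $[-L,0]$, that is,
\begin{align}
 -(1-\chi)L\leq r\leq 0 \quad \text{if } \chi\geq 0, \qquad\qquad -L\leq r\leq\chi L \quad \text{if } \chi\leq 0.
\end{align}
Item 2 is the case $\chi=0$.
In items 3 and 4 we have $r=(1-\chi)\kappa$.
The condition fails for $|\chi|>1$, and holds for every $\kappa$ when $\chi=1$.
For $-1\leq\chi<1$, division by $1-\chi$ gives the stated ranges of $\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:all}}
\label{subsec:proof_all}
It suffices to find one $x_{-j}$ for which $B(\cdot,x_{-j})$ has a constant sign and is bounded away from zero, since Eq.~(\ref{eq:enforce}) then fails when the opponents repeat $x_{-j}$.
The three choices below also appear in Ref.~\cite{UYI2025}.

If the line misses the bottom side, let each opponent produce $\xm$, so that $(u,v)$ stays on that side.
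If the line misses the ray $[-L,\infty)\times\{0\}$, let them produce nothing, so that $(u,v)$ stays in a compact segment of that ray.

Otherwise the line meets the bottom side and the ray, but misses the top side.
It then joins a point $(r,0)$ with $r>0$ to a point $(u_0,-L)$ with $u_0\leq 0$.
After rescaling, $B=u-\chi v-r$ with $\chi=(r-u_0)/L>0$.
Let each opponent produce $\QW/(n+\chi)$.
Then $(n+\chi)x_j=(n+\chi)Q-n\QW$, and Eqs.~(\ref{eq:factor}) and~(\ref{eq:sign}) give
\begin{align}
 B=m(Q)\bigl(Q-\QW\bigr)-r\leq-r<0
\end{align}
for every $x_j$. \qed

\end{document}
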